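\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\va}{{\bm a}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vk}{{\bm k}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vw}{{\bm w}}
\newcommand{\mS}{{\bm S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{\mathtt{sign}}}
\newcommand{\Score}{\mathtt{Score}}
\newcommand{\prodqjl}{\mathtt{Prod}_{\mathtt{QJL}}}
\newcommand{\eps}{\varepsilon}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

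\title{QJL Revisited: A Short Proof of the Key Cache Distortion Bound\\ with One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QJL quantizer of Zandieh, Daliri, and Han compresses each key in the cache of a language model to its norm and the signs of $m$ Gaussian projections.
Their main theorem says that a logarithmic number of signs preserves all $n$ attention scores up to a factor $1\pm3\eps$.
We give a one-page proof from first principles.
Completing a square gives the moment generating function of the estimator, and convexity carries the resulting bound through the softmax.
The proof needs no separate unbiasedness lemma, no moment estimates, and no concentration result beyond Markov's inequality.
One correction to the statement is unavoidable: for embeddings of norm at most $r$, the printed condition $m\ge2r^2\eps^{-2}\log n$ must have $r^4$ in place of $r^2$, as we show by a counterexample.
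We prove the corrected theorem with the original constants $2$ and $3$, for every $\eps\in(0,1]$.
\end{abstract}

\section{Introduction}

A transformer that generates text keeps a key and a value for every token it has seen, and over a long context this Key-Value (KV) cache can dominate its memory use.
Zandieh, Daliri, and Han~\cite{qjl} proposed storing each key as the signs of a Johnson-Lindenstrauss (JL) projection, together with its norm.
Their main guarantee~\cite[Theorem~3.6]{qjl} concerns $n$ keys and a query, all of norm at most $r$.
It asserts that $m\ge2r^2\eps^{-2}\log n$ sign bits per key give every attention score a relative error of at most $3\eps$, with probability $1-1/\mathtt{poly}(n)$.

The original argument has three stages.
An orthogonal decomposition of the query shows that the inner product estimator is unbiased.
All absolute moments are then expressed through the Gamma function and passed to Bernstein's inequality.
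Finally, a union bound controls the largest inner product error, which is charged once to the numerator of the softmax and once to its denominator.

Several other works study this estimator.
Li~\cite{li} had earlier computed its mean and variance under the name of sign-full random projections.
Closest to this note, Smola~\cite{smola} observed that the constant $4/3$ in the tail bound of~\cite[Lemma~3.5]{qjl} is wrong.
He obtains the leading constant $\pi$, both in his Theorem~2 and by repairing the Bernstein argument.\footnote{We have seen only excerpts of~\cite{smola}, which do not include the proof of its Theorem~2. We therefore cannot compare that proof with ours, and we claim no priority for the inner product bound in Lemma~\ref{lem:mgf}.}
Korakitis and Nakos~\cite{kn} prove key cache guarantees for fast structured sketches.
Their harder setting calls for Gaussian concentration and matrix Bernstein inequalities, and they handle the softmax as in~\cite{qjl}.
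With the corrected tail bound, however, that way of handling the softmax delivers the constants $2$ and $3$ only for $\eps<0.14$ (see Section~\ref{sec:params}).
Our aim is an argument that uses fewer tools and keeps these constants.

\subsection{Overview of Contributions}

The proof has two steps.
In Lemma~\ref{lem:mgf}, symmetry turns the sign bit into a restriction to a half-space, so the moment generating function of the estimator is a single Gaussian integral.
A tangent line bounds this integral, and the slope of the line supplies the correct centering.
This replaces both lemmas of~\cite{qjl}, along with the decomposition, the moment formulas, and Bernstein's inequality.
In Theorem~\ref{thm:main}, we note that the error in the softmax denominator is an average, so by convexity it obeys the same tail bound as the error of a single key.
Only the numerator pays for a union bound.

The ingredients are classical.
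The integral is the moment generating function of Azzalini's skew-normal distribution~\cite{azzalini}.
Its half-normal case is used in a Chernoff bound by Li and Li~\cite[Lemma~3.6]{lili}, and the sharp sub-Gaussian bound for that case is among the results of Barreto, Marchal, and Arbel~\cite{bma}.
Our contribution is to combine this calculation with the convexity step into a complete proof. None of these results is assumed.

We do not prove the printed statement for all $r$, because it is false.
Proposition~\ref{prop:lower} shows that for every $r\ge5$ it can fail with probability tending to one, and that the factor $r^4$ is necessary.
The proof in~\cite{qjl} already points to this factor, since it uses its tail bound at accuracy $\eps/r^2$, and the bounds of~\cite{kn} also scale with $r^4$.
For $r\le1$ our theorem implies the printed one.
No range for $\eps$ is stated in~\cite{qjl}, but the last step there needs $e^{2\eps}\le1+3\eps$, which forces $\eps<0.39$. We allow all $\eps\le1$.

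\section{Preliminaries: Attention Scores}

Given keys $\vk_1,\dots,\vk_n\in\RR^d$ and a query $\vq\in\RR^d$, the attention scores form the probability vector
\begin{equation}\label{eq:score}
\Score(i):=\frac{e^{\ip{\vq}{\vk_i}}}{\sum_{j\in[n]}e^{\ip{\vq}{\vk_j}}},\qquad i\in[n],
\end{equation}
which is the softmax of the $n$ inner products.
As in~\cite{qjl}, the keys and the query are arbitrary but fixed, and probabilities refer to the random sketch.
We assume $n\ge2$ and use natural logarithms.
We write $\Phi$ for the standard normal distribution function and set $\sign(0)=1$.

\section{Analysis of the Quantized Johnson-Lindenstrauss (QJL) Transform}

We begin by recalling the transform and its estimator.

\begin{definition}[QJL and its estimator~\cite{qjl}]\label{def:qjl}
Let $\mS\in\RR^{m\times d}$ have independent $\mathcal N(0,1)$ entries.
The QJL transform of $\vk\in\RR^d$ is $\sign(\mS\vk)\in\{-1,+1\}^m$, and the estimate of $\ip{\vq}{\vk}$ is
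\[
\prodqjl(\vq,\vk):=\frac{\sqrt{\pi/2}}{m}\,\|\vk\|_2\,\ip{\mS\vq}{\sign(\mS\vk)}.
\]
\end{definition}

The next lemma is the only property of the estimator that we need.

\begin{lemma}[Exponential moments of $\prodqjl$]\label{lem:mgf}
For all $\vq,\vk\in\RR^d$ and $\lambda\in\RR$,
\[
\E\,e^{\lambda(\prodqjl(\vq,\vk)-\ip{\vq}{\vk})}\le\exp\left(\frac{\pi\lambda^2\|\vq\|_2^2\|\vk\|_2^2}{4m}\right).
\]
\end{lemma}

\begin{proof}
The case $\vk=\bm0$ is trivial. Otherwise let $\vu:=\vk/\|\vk\|_2$, and let $\vs$ be a row of $\mS$.
For every $\va\in\RR^d$,
\begin{equation}\label{eq:integral}
\begin{aligned}
\E\,e^{\ip{\vs}{\va}\sign\ip{\vs}{\vu}}
&=2\,\E\left[e^{\ip{\vs}{\va}}\,\mathbf 1\{\ip{\vs}{\vu}>0\}\right]\\
&=2\,e^{\|\va\|_2^2/2}\,\Pr\left[\ip{\vs+\va}{\vu}>0\right]
=e^{\|\va\|_2^2/2}\cdot2\Phi(\ip{\va}{\vu}).
\end{aligned}
\end{equation}
The first equality is the symmetry $\vs\mapsto-\vs$, and the second completes the square in the Gaussian density.

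The ratio $\Phi(t)/\Phi'(t)=\int_0^\infty e^{tx-x^2/2}\,dx$ increases with $t$.
Hence $\log\Phi$ is concave and lies below its tangent at $0$, which means that
\begin{equation}\label{eq:tangent}
2\Phi(t)\le e^{t\sqrt{2/\pi}}\qquad\text{for all }t\in\RR.
\end{equation}
Now take $\va:=\frac{\lambda\sqrt{\pi/2}}{m}\|\vk\|_2\,\vq$.
Multiplying \eqref{eq:integral} over the $m$ independent rows and using \eqref{eq:tangent}, we get
\[
\E\,e^{\lambda\,\prodqjl(\vq,\vk)}
\le\exp\left(\frac m2\|\va\|_2^2+m\sqrt{2/\pi}\,\ip{\va}{\vu}\right)
=\exp\left(\frac{\pi\lambda^2\|\vq\|_2^2\|\vk\|_2^2}{4m}+\lambda\ip{\vq}{\vk}\right).\qedhere
\]
\end{proof}

\subsection{Key Cache Distortion via Convexity}

Algorithm~\ref{alg:qjl} restates the quantizer of~\cite{qjl}.
By construction it stores $m$ bits and one scalar per key.
All keys share one sketch, so their errors are dependent, but the proof below never uses their joint distribution.

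\begin{algorithm}[ht]
\caption{The key cache quantizer of~\cite{qjl}}\label{alg:qjl}
\begin{algorithmic}[1]
\Require Keys $\vk_1,\vk_2,\ldots\in\RR^d$ and a positive integer $m$
\State Sample $\mS$ once, as in Definition~\ref{def:qjl}
\State When $\vk_j$ arrives, store $\tilde{\vk}_j\gets\sign(\mS\vk_j)$ and $\nu_j\gets\|\vk_j\|_2$
\Procedure{EstimateScores}{$\vq$}
\State $z_j\gets\frac{\sqrt{\pi/2}}{m}\,\nu_j\,\ip{\mS\vq}{\tilde{\vk}_j}$ for $j\in[n]$ \Comment{$z_j=\prodqjl(\vq,\vk_j)$}
\State \Return $\widetilde{\Score}\gets\mathtt{softmax}(z_1,\dots,z_n)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Distortion of the attention scores]\label{thm:main}
Let $0<\eps\le1$, let $\vq,\vk_1,\dots,\vk_n\in\RR^d$ have norm at most $r$, and let $m\ge2r^4\eps^{-2}\log n$.
With probability at least $1-4n^{-c}$, the output of Algorithm~\ref{alg:qjl} satisfies
\[
\left|\widetilde{\Score}(i)-\Score(i)\right|\le3\eps\cdot\Score(i)\qquad\text{for all }i\in[n].
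\]
Here $c$ is any number in $(0,1]$ such that
\begin{equation}\label{eq:c}
\sqrt{\pi/2}\,\left(\sqrt{1+c}+\sqrt c\right)\le\frac{\log(1+3\eps)}{\eps}.
\end{equation}
In particular, $c=1/100$ is always allowed.
\end{theorem}

\begin{proof}
Let $\Delta_j:=z_j-\ip{\vq}{\vk_j}$.
For a fixed probability vector $\vw$, let $L(\vw):=\log\sum_jw_je^{\Delta_j}$.
By \eqref{eq:score},
\begin{equation}\label{eq:ratio}
\log\frac{\widetilde{\Score}(i)}{\Score(i)}=\Delta_i-L(\Score).
\end{equation}
Since $\Delta_i$ is the value of $L$ at the point mass on $i$, one tail bound for $L$ will serve both terms.

Put $\tau:=\eps\sqrt{\pi/2}$.
For $|\lambda|\ge1$ the function $y\mapsto y^\lambda$ is convex on $(0,\infty)$, so Lemma~\ref{lem:mgf} gives
\[
\E\,e^{\lambda L(\vw)}\le\sum_jw_j\,\E\,e^{\lambda\Delta_j}\le\exp\left(\frac{\pi\lambda^2r^4}{4m}\right)\le\exp\left(\frac{\lambda^2\tau^2}{4\log n}\right).
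\]
We may assume $c\log n\ge1$, since otherwise $4n^{-c}>1$.
For $x\ge\sqrt c$, the number $\lambda:=2x\log n/\tau$ is then at least $1$, because $x\ge c$ and $\tau<2$.
Markov's inequality for $e^{\lambda L(\vw)}$ and $e^{-\lambda L(\vw)}$ yields
\begin{equation}\label{eq:tail}
\Pr\left[\,|L(\vw)|>x\tau\,\right]\le2\exp\left(\frac{\lambda^2\tau^2}{4\log n}-\lambda x\tau\right)=2n^{-x^2}.
\end{equation}
Apply this to each $\Delta_i$ with $x=\sqrt{1+c}$, and to $L(\Score)$ with $x=\sqrt c$.
Outside an event of probability at most $n\cdot2n^{-1-c}+2n^{-c}=4n^{-c}$, all $i\in[n]$ satisfy
\[
|\Delta_i-L(\Score)|\le\left(\sqrt{1+c}+\sqrt c\right)\tau\le\log(1+3\eps).
\]
By \eqref{eq:ratio}, each ratio $\widetilde{\Score}(i)/\Score(i)$ is then at most $1+3\eps$ and at least $1/(1+3\eps)\ge1-3\eps$.

Finally, the right side of \eqref{eq:c} decreases in $\eps$ by concavity of the logarithm, so it is at least $\log4>1.386$.
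For $c=1/100$ the left side is below $1.385$.
\end{proof}

The proof of the main theorem ends here. What follows only compares its statement with the one in~\cite{qjl}.

\subsection{Dependence on the Parameters}\label{sec:params}

\paragraph{Failure probability.}
Smaller values of $\eps$ allow much better exponents. The table checks \eqref{eq:c} at the right endpoint of each range.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Range of $\eps$ & $(0,1/6]$ & $(0,1/4]$ & $(0,2/5]$ & $(0,1]$\\
\midrule
Exponent $c$ & $1/2$ & $1/3$ & $1/5$ & $1/100$\\
Left side of \eqref{eq:c}, rounded up & $2.422$ & $2.171$ & $1.934$ & $1.385$\\
Right side of \eqref{eq:c}, rounded down & $2.432$ & $2.238$ & $1.971$ & $1.386$\\
\bottomrule
\end{tabular}
\end{center}
The exponent implicit in the proof in~\cite{qjl} is $\frac{3}{2+2\eps}-1$.
It is decreasing, with values $1/2$, $2/7$, and $1/5$ at $\eps=0$, $1/6$, and $1/4$.
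Our exponent is therefore at least as large throughout the range $\eps<0.39$ of that proof.

\paragraph{The role of convexity.}
If $\vq\perp\vk$, the estimator is exactly Gaussian and Lemma~\ref{lem:mgf} is an equality, so its constant cannot be improved.
The usual softmax step bounds \eqref{eq:ratio} by $2\max_j|\Delta_j|$, and thus asks for $|\Delta_j|\le\frac12\log(1+3\eps)$ for every $j$.
Combining this with \eqref{eq:tail} gives the failure bound $2n^{1-\log^2(1+3\eps)/(2\pi\eps^2)}$, which exceeds $1$ once $\eps\ge0.14$.
The one line of convexity is what covers the rest of the range.

\paragraph{The power of $r$.}
We used the norms only through $\|\vq\|_2\|\vk_j\|_2\le r^2$.
The printed condition $m\ge2r^2\eps^{-2}\log n$ is therefore sufficient whenever these products are at most $r$, and in particular when $r\le1$.
In general it is not sufficient.

\begin{proposition}[The factor $r^4$ is necessary]\label{prop:lower}
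Fix $r,\eps>0$ and $C$ with $1\le C<r^4/\log^2(1+3\eps)$.
Let $m=\lceil C\log n\rceil$, and let $\vq,\vk_1,\dots,\vk_n\in\RR^{n+1}$ be pairwise orthogonal vectors of norm $r$.
With probability tending to $1$ as $n\to\infty$, some $i\in[n]$ has $\widetilde{\Score}(i)>(1+3\eps)\,\Score(i)$.
\end{proposition}

\begin{proof}
By orthogonality, $\vg:=\mS\vq/r$ and the vectors $\mS\vk_j/r$ are independent standard Gaussian vectors.
Hence the signs $\xi_{j\ell}:=\sign(g_\ell)\,\tilde{\vk}_j(\ell)$ are uniform, mutually independent, and independent of $\vg$. In this notation,
\[
\Delta_j=\frac{r^2\sqrt{\pi/2}}{m}\sum_{\ell\in[m]}|g_\ell|\,\xi_{j\ell}.
\]
Each $\Delta_j$ has distribution $\mathcal N(0,\pi r^4/(2m))$, so $\E\,|\frac1n\sum_je^{\Delta_j}-1|\le\E\,|e^{\Delta_1}-1|\to0$.
The true scores are uniform, and therefore $L(\Score)\to0$ in probability.

Fix $\theta$ with $r^{-2}\log(1+3\eps)<\theta<C^{-1/2}$, and let $A_j:=\frac1m\sum_\ell\xi_{j\ell}$.
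Put $h:=\lceil(1+\theta)m/2\rceil$ and $t:=2h/m-1$, so that $t\to\theta$, and $\theta\le t<1$ for large $n$.
The binomial distribution with parameters $m$ and $h/m=(1+t)/2$ has mode $h$, so its mass at $h$ is at least $1/(m+1)$.
Together with $1+y\le e^y$, this gives
\[
\Pr[A_j\ge\theta]\ge\binom mh2^{-m}\ge\frac{(1+t)^{-h}(1-t)^{-(m-h)}}{m+1}\ge\frac{e^{-mt^2}}{m+1}=n^{-C\theta^2-o(1)}.
\]
The $A_j$ are independent and $C\theta^2<1$.
Thus the first index $i$ maximizing $A_i$ has $A_i\ge\theta$ with probability tending to $1$.
Conditioned on all the $\xi_{j\ell}$, the variable $\Delta_i$ has mean $r^2A_i$ and variance $(\pi/2-1)r^4/m\to0$.
By Chebyshev's inequality, $\Delta_i-L(\Score)-r^2A_i\to0$ in probability.
Since $r^2\theta>\log(1+3\eps)$, the claim follows from \eqref{eq:ratio}.
\end{proof}

For $r\ge5$ and $\eps\le1$, the printed value $C=2r^2/\eps^2$ satisfies $1\le C<r^4/(9\eps^2)\le r^4/\log^2(1+3\eps)$, so the printed statement fails.
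Taking $r=2$, $\eps=4$, and $C=2r^4/\eps^2=2$ shows that some upper bound on $\eps$ is needed even after $r^2$ is replaced by $r^4$.

\end{document}
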